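# Closing the Amortization Gap: Exact Bayesian Structure Inference for Probabilistic Circuits at a Cost Independent of Sample Size and Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju (2026) identified the optimal entropy-regularized policy over probabilistic circuit (PC) structures with a tempered posterior. That result scores each circuit by its fitted likelihood, and it leaves open how closely a policy of finite size can approach the optimum. We show that fitted likelihoods do not determine the Bayesian posterior. We then solve the approximation problem for the posterior in which the parameters are integrated out. For every finite grammar, one program of size $O(n)$ maps the data counts and the temperature to autoregressive logits with amortization gap $O(1/n)$. A randomized program of the same size has gap $2^{-n}$, and exact sampling takes $O(1)$ real operations in expectation. These bounds hold simultaneously for all datasets, sample sizes and temperatures. On a Turing machine, an exact draw from the structure posterior takes expected time quasi-linear in $\log N$, given the counts. The proofs rest on a closed formula that is within a constant factor of the marginal likelihood on every dataset, with no identifiability or model-correctness assumption.

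## 1. Introduction

A generative policy over circuits is meant to amortize Bayesian structure learning: sampling from the policy should replace sampling from the posterior. The main theorem of SymCircuit [Ju 2026, Proposition 1] supports this idea. At regularization temperature $\alpha$, the best policy among all distributions on structures is proportional to $P_0(S)\,p(\mathcal D\mid S,\hat\theta(S))^{1/(N\alpha)}$.

Two problems separate this identity from Bayesian inference. First, Bayes' rule requires the likelihood to be integrated over $\theta$. Sum nodes make the model singular, so the ratio of integrated to fitted likelihood depends on the data, even in its order of magnitude. Second, the identity does not say how large a policy must be to approach the optimum. Ju calls the shortfall the *amortization gap* and lists its characterization as future work. As $N$ grows, the parameter posterior concentrates near a data-dependent singular set, so one might expect the required size to grow as well.

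We prove that it need not grow. The contributions are as follows.

1. *Diagnostic:* A policy that sees the data only through $N$ and the fitted likelihoods can remain $(d/2)\log 2$ nats from the posterior, whatever its temperature or complexity penalty (Proposition 1).

2. *Analytic:* Up to a constant factor, the marginal likelihood is a finite sum of likelihood values at algebraic parameter estimates, weighted by algebraic and logarithmic factors. The constant is uniform over all data and temperatures (Proposition 2).

3. *Amortization:* The gap is $O(1/n)$ for deterministic logits and $2^{-n}$ for a randomized policy, at size $O(n)$. It is zero at bounded expected cost. None of these bounds involves $N$ or $\alpha$ (Theorem 1).

4. *Computational:* Exact structure sampling has expected bit cost quasi-linear in the length of the count vector (Proposition 3).

## 2. Background

### 2.1 Probabilistic Circuits

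Let $\mathcal G$ be a finite set of smooth, decomposable circuits on $d$ binary variables, such as the SymCircuit grammar with any depth bound. Each circuit is written as a token sequence, and no complete sequence is a prefix of another. Leaves and sum nodes carry independent Beta and Dirichlet priors with fixed positive rational hyperparameters.

In stick-breaking coordinates, the parameters of a circuit $S$ range over a cube $(0,1)^s$. The prior density $\Pi_S$ is a product of Beta densities, and each $p_{S,\theta}(\mathbf x)$ is a polynomial in $\theta$ with values in $(0,1]$.

### 2.2 Marginal Likelihoods

Yang, Gala & Peharz (2023) compute exact Bayesian scores for *deterministic* circuits and leave the general case open. General circuits have been treated by Gibbs sampling [Trapp et al. 2019; Yokoi & Sato 2024]. The exact method of Lin, Sturmfels & Xu (2009) takes $O(N^{d+2})$ operations for a mixture of two Bernoulli products. Borinsky et al. (2023) sample such integrals using piecewise monomial proposals. Generators whose expected cost is bounded over a whole parametric family are classical for distributions such as the Beta [Devroye 1986].

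Singular learning theory gives the correction $-\lambda\log N+(m-1)\log\log N$ to the log-likelihood [Rusakov & Geiger 2003; Watanabe 2009; Drton & Plummer 2017]. The true distribution or the empirical frequencies are held fixed in these results. The coefficients jump as that point varies, and the remainder is not uniform near the jumps. An amortized policy must handle all datasets at once, so it needs a uniform statement.

### 2.3 RL as Inference

The variational identity in Section 3.1 is standard [Levine 2018]. Deleu et al. (2023) and Boussif et al. (2026) train policies jointly over structures and parameters, for Bayesian networks and symbolic expressions respectively. Our results concern the size of policy that suffices.

### 2.4 Tools from Tame Geometry

A set is *semialgebraic* if it is defined by finitely many polynomial sign conditions, here with rational coefficients. A function is semialgebraic if its graph is. A *band* is a set $\{(z,t):z\in B',\ a(z)<t<b(z)\}$, where the base $B'$ and the functions $a<b$ are semialgebraic. We use four known results.

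**(T1) Cell decomposition** [van den Dries 1998]. After removal of a set with finite fibers over $z$, a semialgebraic subset of $\mathbb R^k\times(0,1)$ splits into finitely many bands on which finitely many given semialgebraic functions are $C^1$ in $t$ and have constant sign.

**(T2) Preparation** [van den Dries & Speissegger 2002], after Parusiński and Lion–Rolin. The common domain of finitely many positive semialgebraic functions $g_j(z,t)$ has a finite semialgebraic partition with the following property. On each part, off the graph of $\tau$,
$$g_j=c_j(z)\,|t-\tau(z)|^{q_j}u_j(z,t),\qquad q_j\in\mathbb Q,\quad \tfrac12\le u_j\le2,$$
where $\tau$, $c_j$ and $u_j$ are semialgebraic and $\tau$ does not depend on $j$.

**(T3) Power growth** [van den Dries 1986]. Globally subanalytic functions include semialgebraic functions and the restriction of $\log$ to a compact subinterval of $(0,\infty)$. They are closed under composition and under finite-valued suprema over semialgebraic families. Such a function of one variable $M$ is eventually zero or asymptotic to $cM^q$, with $c\ne0$ and $q\in\mathbb Q$.

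**(T4) Uniform convergence.** Let $\rho(w,\xi)\in[0,1]$ be definable from the ordered field operations and $\exp$. The family $\{\rho(w,\cdot)\}_w$ is VC-subgraph [Laskowski 1992; Wilkie 1996]. Hence, for i.i.d. $\xi_i$,
$$\mathbb E\sup_w\Big|\frac1n\sum_{i=1}^n\rho(w,\xi_i)-\mathbb E\rho(w,\xi)\Big|=O(n^{-1/2})$$
[van der Vaart & Wellner 1996, Theorems 2.6.7 and 2.14.1].

Integrating prepared functions one variable at a time is an established method [Comte, Lion & Rolin 2000; Cluckers & Miller 2011], as is iterating one-variable size estimates [Phong, Stein & Sturm 1999]. Cluckers et al. (2024) extend the first method to variable powers. The new point here is a two-sided estimate whose constants stay bounded as the exponents, which are the data counts, tend to infinity at arbitrary relative rates.

## 3. A Uniform Envelope for the Posterior

### 3.1 Problem Formulation

Let $N_{\mathbf x}$ be the count of the pattern $\mathbf x$ in a dataset of size $N$, and let $P_0>0$ be a prior on $\mathcal G$. Define
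$$R(S,\theta)=\frac1N\sum_{\mathbf x}N_{\mathbf x}\log p_{S,\theta}(\mathbf x),\qquad w_{\mathbf x}=\frac{N_{\mathbf x}}{N\alpha},$$
$$Z_S(w)=\int\prod_{\mathbf x}p_{S,\theta}(\mathbf x)^{w_{\mathbf x}}\,\Pi_S(\theta)\,d\theta,\qquad Z(w)=\sum_SP_0(S)Z_S(w).$$
For a policy $\pi$ on pairs $(S,\theta)$, the entropy-regularized objective satisfies
$$\mathbb E_\pi R-\alpha D_{\rm KL}(\pi\,\|\,P_0\Pi)=\alpha\log Z-\alpha D_{\rm KL}(\pi\,\|\,\pi^*),$$
where $\pi^*(S,\theta)=P_0(S)\Pi_S(\theta)e^{R(S,\theta)/\alpha}/Z$. Thus $\pi^*$ is the unique optimum.

Its marginal $\pi^*(S)=P_0(S)Z_S/Z$ maximizes Ju's objective when the structure reward is $\alpha\log Z_S$. At $\alpha=1/N$ it is the Bayesian posterior. Ju's proposition is the same identity with $\Pi_S$ replaced by a point mass at the fitted parameters. Following Ju, the amortization gap of a policy $\pi$ is $D_{\rm KL}(\pi^*\|\pi)$.

**Proposition 1** (Fitted likelihoods do not determine the posterior). *Let $d=2k$. There is a grammar of $2^k$ circuits, with uniform priors, having the following property. Every policy that depends on the data only through $N$ and the values $\sup_\theta R(S,\theta)$ has worst-case gap at least $k\log2-o(1)$ from the Bayesian posterior as $N\to\infty$.*

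*Proof.* For a binary column with $j$ ones, let $r_j$ be its marginal likelihood under a sum of two leaves, divided by that under a single leaf. A single leaf makes the number of ones uniform on $\{0,\dots,N\}$. The $r_j$ therefore average to 1, and we may fix $j$ with $r_j\ge1$. Conditioning on the number of rows assigned to the first leaf gives
$$r_N=\sum_{i=0}^N\frac1{(i+1)(N-i+1)}=O\Big(\frac{\log N}N\Big).$$

Group the variables into $k$ pairs, and let $\sigma$ select one variable from each pair. Let $S_\sigma$ be a product with a two-leaf sum at each selected variable and a single leaf elsewhere. Let $\mathcal D_\sigma$ have $j$ ones in each selected column and $N$ ones in the others. Then
$$P(S_\sigma\mid\mathcal D_\sigma)=(1+r_N/r_j)^{-k}\to1.$$

Every circuit represents the same family of product distributions, so all fitted likelihoods agree across these circuits and datasets. The policy is therefore the same for every $\mathcal D_\sigma$. Choose $\sigma$ so that it gives $S_\sigma$ probability at most $2^{-k}$. ∎

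### 3.2 Eliminating One Parameter

In Sections 3.2 and 3.3, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on the functions involved but never on their arguments. In particular, they do not depend on $w$.

**Lemma 1** (Bounded oscillation). *Let $H(z,y)$ be globally subanalytic and $C^1$ in $y$ on a band in $\{y>0\}$. If $|y\,\partial_yH|\le3$, then the oscillation of $H$ on each fiber is $O(1)$.*

*Proof.* Let $\omega(M)$ be the supremum of $|H(z,y)-H(z,y')|$ over all $z$ and all points of the fiber with $1\le y'/y\le M$. This function is globally subanalytic, nondecreasing, and at most $3\log M$. By (T3) it is bounded. ∎

We now define a class of functions that is preserved, up to constants, by integration. Consider a semialgebraic set whose coordinates include $w=(w_1,\dots,w_m)$.

- An *atom* is either $\log h$, with $h\ge2$ semialgebraic, or a semialgebraic function $c(w)\ge1$ of $w$ alone.
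- A *slow factor* is built from atoms by finitely many sums and minima. It is at least $\log 2$.
- A *term* is a product
$$F=E\,\Lambda_1\cdots\Lambda_r,\qquad E=e^{\phi}g_0\prod_{j=1}^mg_j^{w_j},$$
where $\phi$ and $g_0,\dots,g_m>0$ are semialgebraic and the $\Lambda_i$ are slow.

A *power kernel* on a band is a conditional probability density $\kappa(t\mid z)\propto y^{\mu-1}$. Here $t=t_0(z)\pm y$ with a fixed sign, and the fiber is $0\le y_-(z)<y<y_+(z)$. The functions $t_0$, $y_\pm$ and $\mu=\mu(w)\in[-1,1]$ are semialgebraic. From a uniform variable $\xi$, the kernel is sampled by
$$y=\big((1-\xi)y_-^\mu+\xi y_+^\mu\big)^{1/\mu},\qquad\text{or}\qquad y=y_-^{1-\xi}y_+^{\xi}\ \text{ if }\mu=0. \tag{1}$$

**Lemma 2** (Elimination). *Let $F(z,t)$ be a term on $B\subset\mathbb R^k\times(0,1)$, where $z$ includes $w$. Apart from a set with finite fibers, $B$ splits into finitely many bands, each of one of two kinds:*

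*(a) $F$ has infinite integral over every fiber of the band.*

*(b) There are a power kernel $\kappa$ on the band and a term $T$ on its base such that*
$$F(z,t)\lesssim T(z)\,\kappa(t\mid z)\ \text{ on the band},\qquad T(z)\lesssim\int_{B_z}F(z,t)\,dt .$$
*For a semialgebraic point $t_*(z)\in B_z$, the term $T$ is the product of $E(z,t_*(z))$, a positive semialgebraic function, and $r+1$ slow factors.*

*Proof.* **Step 1: coordinates.** Apply (T2) to the $g_j$ and to every $h$ occurring in an atom. Although $E$ need not be semialgebraic, its logarithmic derivative
$$\partial_t\log E=\partial_t\phi+\frac{\partial_tg_0}{g_0}+\sum_jw_j\frac{\partial_tg_j}{g_j}$$
is semialgebraic. By (T1), we may pass to a band $a<t<b$ on which $\phi$, the $g_j$ and the $h$ are $C^1$ in $t$, the center $\tau$ lies outside $(a,b)$, and $E$ is monotone in $t$.

Cut $(a,b)$ at its midpoint and consider either half. Let $t_0\in\{a,b\}$ be its outer endpoint, and put $y=|t-t_0|$ and $\bar y=(b-a)/2$. Either $|t-\tau|=|t_0-\tau|+y$, or $|t-\tau|=|t_0-\tau|-y$ with $|t_0-\tau|\ge2\bar y$. In both cases,
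$$|t-\tau|\asymp\max(y,|t_0-\tau|)\qquad\text{for }0<y\le\tfrac32\bar y. \tag{2}$$
Cut the half again at $y=|t_0-\tau|$. On each resulting band, with new coefficients and rational exponents,
$$g_j=c_j(z)y^{q_j}u_j,\qquad h\asymp c_h(z)y^{q_h},$$
where $u_j\asymp1$ is semialgebraic.

Put $v=\log y$ and $\psi=\log(yE)$, so that $F\,|dt|=e^\psi\prod_i\Lambda_i\,dv$. Up to an additive function of $z$, we have $\psi=Av+H$, where
$$A=1+q_0+\sum_jq_jw_j,\qquad H=\phi+\log u_0+\sum_jw_j\log u_j .$$
The slope $A$ depends only on $w$. The function $H$ is globally subanalytic because $u_j\asymp1$.

**Step 2: the shape of $\psi$.** The derivative $\psi'=d\psi/dv$ is semialgebraic. Split into bands $y_-<y<y_+$ on each of which one of $\psi'>1$, $\psi'<-1$ or $|\psi'|\le1$ holds. Split the bases so that the sign of $A$ is constant, as is the truth of each of $|A|\le2$ and $y_-=0$. Write $I=(v_-,v_+)$ for the fiber in the coordinate $v$. We choose a rate $\lambda(w)\in[0,2]$ and an endpoint $v_*$ of $I$.

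*Steep bands, $|\psi'|>1$.* Take $\lambda=1$. Take $v_*=v_+$ if $\psi'>1$, and $v_*=v_-$ if $\psi'<-1$.

*Flat bands, $|\psi'|\le1$.* If $|A|\le2$, then $|H'|\le3$, and Lemma 1 bounds the oscillation of $\psi-Av$. Put $\tilde A=A$. If $|A|>2$, then $(H/A)'\in[-\frac32,-\frac12]$. Lemma 1 applied to $H/A$ gives $|I|=O(1)$, so $\psi$ itself has bounded oscillation. Put $\tilde A=0$. In both cases take $\lambda=|\tilde A|$, with $v_*=v_+$ if $\tilde A\ge0$ and $v_*=v_-$ otherwise.

Suppose $y_-=0$ and either $v_*=v_-$ or $\lambda=0$. Then $\psi$ is bounded below as $v\to-\infty$, and the band is of kind (a).

In all other cases, $v_*$ and $\delta=\min(1/\lambda,|I|)$ are finite. The point $v_*=\log y_*$ corresponds to a point $t_*\in(a,b)$, and
$$\psi(v)\le\psi(v_*)-\lambda|v-v_*|+O(1)\qquad(v\in I). \tag{3}$$

There is also an interval $I'$, corresponding to a subset of $B_z$, with
$$|I'|\gtrsim\delta,\qquad \psi(v)\ge\psi(v_*)-O(1)\quad(v\in I'). \tag{4}$$
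On a flat band, take $I'=\{v\in I:\delta/4\le|v-v_*|\le\delta/2\}$. On a steep band, take the interval of length $\log\frac32$ that adjoins $v_*$ from outside $I$. It lies in the range of (2). On a steep band $\partial_v\log E=\psi'-1$ has the sign of $\psi'$, and $E$ is monotone on all of $(a,b)$. Hence $E\ge E(z,t_*)$ on $I'$, which gives (4).

**Step 3: the slow factors.** Define
$$\delta^-=1-\frac{y_-}{y_+},\qquad\delta^+=\min\Big\{\max(1,1/\lambda),\ \log\frac{2y_+}{y_-}\Big\},$$
omitting an infinite entry of the minimum. Then $\delta^-$ is semialgebraic, and $\delta^+$ is slow because $\lambda$ depends only on $w$. Since $\lambda\le2$,
$$\delta^-\asymp\min(1,\delta),\qquad\delta^+\asymp1+\delta,\qquad\delta^-\delta^+\asymp\delta .$$

For a slow factor $\Lambda$, form $\Lambda^\sharp(z)$ by replacing each atom $\log h$ by $\log h(z,t_*)$ if $q_h=0$, and by $\log h(z,t_*)+\delta^+$ otherwise. The result is slow. We claim that
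$$\Lambda\lesssim(1+\lambda|v-v_*|)\,\Lambda^\sharp\ \text{ on }I,\qquad\Lambda\gtrsim\Lambda^\sharp\ \text{ on }I'. \tag{5}$$

Sums and minima are monotone and positively homogeneous, so it suffices to check an atom $\log h$. On $I$ we have $\log h=\log c_h+q_hv+O(1)$ and $\log h\ge\log2$. Thus $\log h$ is comparable to an affine function $\chi(v)\ge1$ of slope $q_h$. The upper bound follows from
$$|v-v_*|\le\delta^+\max(1,\lambda|v-v_*|)\qquad(v\in I).$$

For the lower bound on a flat band, $\chi\ge1$ on $I$ implies both $\chi(v)\ge\chi(v_*)/2$ and $\chi(v)\ge1+|q_h|\delta/4$ on $I'$. On a steep band $\delta^+\le1$, and (2) gives $h\asymp h(z,t_*)$ on $I'$. This proves (5).

**Step 4: the new term.** Set
$$T=E(z,t_*)\;y_*\delta^-\;\delta^+\Lambda_1^\sharp\cdots\Lambda_r^\sharp .$$
Integrating over $I'$ and using (4) and (5) gives $T\lesssim\int_{B_z}F\,dt$. On $I$, (3) and (5) give
$$e^\psi\prod_i\Lambda_i\lesssim\frac T\delta(1+\lambda|v-v_*|)^re^{-\lambda|v-v_*|}\lesssim\frac T\delta\,e^{-\lambda|v-v_*|/2}.$$
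The last exponential has integral at most $2\delta$ over $I$. Normalized and expressed in $t$, it is a power kernel with $\mu=\pm\lambda/2$. Hence $F\lesssim T\kappa$. ∎

### 3.3 A Closed Formula for the Marginal Likelihood

**Proposition 2** (Uniform envelope). *Let $\mathcal W\subset\mathbb R^m$ be semialgebraic, and let*
$$L_w(\theta)=e^{\phi}f_0\prod_{j=1}^mf_j^{w_j},$$
*where $\phi$ and $f_0,\dots,f_m>0$ are semialgebraic on $\mathcal W\times(0,1)^s$. Suppose $\int L_w<\infty$ for all $w\in\mathcal W$. Then there are a constant $C$ and finitely many functions*
$$T_k(w)=\mathbf 1[w\in\mathcal W_k]\;L_w(\vartheta_k(w))\;a_k(w)\prod_{i=1}^s\Lambda_{k,i}(w), \tag{6}$$
*with $\mathcal W_k$, $\vartheta_k$ and $a_k>0$ semialgebraic and $\Lambda_{k,i}$ slow, such that*
$$\int L_w\le\sum_kT_k(w)\le C\int L_w\qquad\text{for every }w\in\mathcal W. \tag{7}$$
*Moreover, for every $w$ the cube is partitioned, up to a null set, into cells $B_k(w)$, one for each $k$ with $w\in\mathcal W_k$. Each cell carries a probability density $Q_k(\theta\mid w)=\prod_i\kappa_{k,i}(\theta_i\mid w,\theta_{<i})$, a product of power kernels, and*
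$$L_w\le T_k(w)\,Q_k(\cdot\mid w)\qquad\text{on }B_k(w). \tag{8}$$

*Proof.* Apply Lemma 2 to $L$ with $t=\theta_s$. Apply it to each resulting term with $t=\theta_{s-1}$, and continue down to $\theta_1$. By induction, each term $F$ in the variables $(w,\theta_{\le i})$ satisfies
$$F\lesssim\int L_w\,d\theta_{>i}. \tag{9}$$
Since $\int L_w$ is finite, Tonelli's theorem shows that, for every $w$, the points lying over a band of kind (a) form a null set. So do the points lying over the discarded sets with finite fibers.

Let $k$ index the chains of $s$ bands of kind (b). Let $B_k(w)$ consist of the $\theta$ whose prefixes lie in the bands of chain $k$. Each band is contained in the base of the band constructed just before it, so the product of their kernels is a probability density on $B_k(w)$.

The last term of the chain has the form (6). Multiplying the upper bounds of Lemma 2, and absorbing a rational constant into $a_k$, gives (8). Integrating (8) gives the left side of (7), and (9) with $i=0$ gives the right side. ∎

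**Remark 1** (Meaning and scope). Formula (6) replaces one fitted parameter by finitely many estimates $\vartheta_k(w)$, each with a volume correction. These corrections play the role of $N^{-\lambda}(\log N)^{m-1}$ in singular learning theory, but they remain valid as the data move between singularity types. The factor $e^\phi$ is not needed for PCs. It lets the proposition cover Gaussian latent-variable models such as factor analysis, with the sample covariance among the coordinates of $w$.

## 4. Amortized Bayesian Structure Inference

### 4.1 Policies of Fixed Size

An *operation* is an arithmetic operation on real numbers, a comparison, $\exp$, $\log$, or the extraction of a specified real root of a polynomial of bounded degree. The degree bound depends on the grammar and the parameter priors. Programs may contain fixed real constants, and randomized programs may draw uniform variables. By cell decomposition, a fixed semialgebraic function costs $O(1)$ operations.

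**Theorem 1** (Uniform amortization). *There is a constant $C$, depending only on $\mathcal G$ and the parameter priors, for which the following programs exist. Each takes the counts, $\alpha$ and $P_0$ as input. Each guarantee holds for every $N\ge1$, every dataset, every $\alpha>0$ and every $P_0$.*

*(i) Closed-form reward. A deterministic program with $C$ operations computes, for every $S$, a reward $\tilde R(S)$ with $|\tilde R(S)-\alpha\log Z_S|\le C\alpha$.*

*(ii) Autoregressive policy. For each $n\ge1$, a deterministic program with $Cn$ operations outputs all next-token logits of a grammar-masked policy $\pi_n$ such that*
$$\max_S\Big|\log\frac{\pi_n(S)}{\pi^*(S)}\Big|\le\frac C{\sqrt n},\qquad D_{\rm KL}(\pi^*\|\pi_n)+D_{\rm KL}(\pi_n\|\pi^*)\le\frac Cn .$$
*It also outputs $\log Z$ to within $C/\sqrt n$.*

*(iii) Exact sampling. A randomized program returns $(S,\theta)$ with law exactly $\pi^*$, using at most $C$ operations in expectation. For each $n\geq1$, a truncation using at most $Cn$ operations has amortization gap at most $2^{-n}$.*

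*Proof.* For each $S$, apply Proposition 2 on $\mathcal W=[0,\infty)^{2^d}$ to
$$L_{S,w}(\theta)=\Pi_S(\theta)\prod_{\mathbf x}p_{S,\theta}(\mathbf x)^{w_{\mathbf x}}.$$
The density $\Pi_S$ is a constant times a semialgebraic function, and the constant rescales both sides of (7) and (8). We obtain $T_{S,k}$ and $Q_{S,k}$ with
$$Z_S\le\sum_kT_{S,k}\le C_0Z_S.$$
Since $\mathcal G$ is finite, one constant $C_0$ serves for all $S$.

(i) Take $\tilde R(S)=\alpha\log\sum_kT_{S,k}(w)$.

(ii) When $T_{S,k}(w)>0$, use (1) to turn a uniform seed $\xi\in(0,1)^s$ into a draw $\theta\sim Q_{S,k}$, and put
$$\rho_{S,k}(w,\xi)=\frac{L_{S,w}(\theta)}{T_{S,k}(w)\,Q_{S,k}(\theta\mid w)}\in(0,1].$$
Otherwise put $\rho_{S,k}=0$. The cells partition the cube, so $Z_S=\sum_kT_{S,k}\,\mathbb E_\xi\rho_{S,k}$.

Each $\rho_{S,k}$ is definable from the field operations and $\exp$. By (T4), there are $n$ fixed seeds for each pair $(S,k)$ whose average $\hat\rho_{S,k}(w)$ is within $O(n^{-1/2})$ of the expectation for all $w$ at once. Store these seeds in the program, and let $\hat Z_S=\sum_kT_{S,k}\hat\rho_{S,k}$. Then
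$$|\hat Z_S-Z_S|\le O(n^{-1/2})\sum_kT_{S,k}=O(n^{-1/2})\,Z_S .$$
Raising $n$ to a fixed constant if necessary, we may assume that the relative error is at most $1/2$.

Give a valid token $a$ after a prefix $u$ the logit $\log\sum P_0(S)\hat Z_S$, where the sum runs over the circuits beginning with $ua$. The softmax probabilities telescope to $\pi_n(S)\propto P_0(S)\hat Z_S$. This gives a log-ratio bound $\varepsilon=O(n^{-1/2})$, and $\log\sum_SP_0(S)\hat Z_S$ approximates $\log Z$ to the same order. Finally, the sum of the two divergences is
$$\sum_S\big(\pi_n(S)-\pi^*(S)\big)\log\frac{\pi_n(S)}{\pi^*(S)}\le\varepsilon(e^\varepsilon-1)=O(1/n).$$

(iii) A *trial* chooses $(S,k)$ with probability proportional to $P_0(S)T_{S,k}$, draws $\theta\sim Q_{S,k}$, and accepts with probability $\rho_{S,k}$. It uses $O(1)$ operations. An accepted pair has density proportional to $P_0(S)L_{S,w}(\theta)$, so its law is $\pi^*$. The acceptance probability is
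$$\frac{\sum_SP_0(S)Z_S}{\sum_{S,k}P_0(S)T_{S,k}}\ge\frac1{C_0}.$$
Repeating until acceptance proves the first claim.

For the second, stop after $\lceil C_0(n+1)\rceil$ trials, and return a fixed pair if all have failed. The resulting law is at least $(1-2^{-n-1})\pi^*$. Its gap is therefore at most $-\log(1-2^{-n-1})\le2^{-n}$. ∎

**Remark 2** (Predictive uncertainty). The $j$-th posterior moment of $p_{S,\theta}(\mathbf x^*)$ is $Z(w+j\mathbf 1_{\mathbf x^*})/Z(w)$. The proof of (ii) covers every $w\ge0$. It therefore gives these moments to relative error $O(n^{-1/2})$, without a Fisher matrix or a delta-method approximation.

### 4.2 Bit Complexity

The sampler remains fast when arithmetic is charged by the bit. Write $\tilde O(B)$ for $O(B\log^{c}B)$, where $c$ is an absolute constant. The implied multiplicative constants may depend on $\mathcal G$ and the parameter priors.

**Proposition 3** (Quasi-linear time). *Suppose the counts, $\alpha$ and $P_0$ are rational, with total bit length $\ell\ge2$. A Turing machine with fair coins can sample $S$ exactly from $\pi^*$ in expected time $\tilde O(\ell)$. For fixed $P_0$ and $\alpha=1/N$, this is $\tilde O(\log N)$.*

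*Proof.* It suffices to simulate the choice of $(S,k)$ and the acceptance decision of one trial in expected time $\tilde O(\ell)$.

**Arithmetic.** At a rational point with $B$ bits, a fixed semialgebraic function is a specified root of a nonzero integer polynomial of bounded degree with $O(B)$-bit coefficients. Its value is therefore zero or of modulus between $2^{-O(B)}$ and $2^{O(B)}$. It can be computed to $B$ bits in time $\tilde O(B)$ [Pan 2002]. The same time suffices for $\exp$ and $\log$ with arguments and values of modulus at most $2^{O(B)}$, and for the Gamma values at fixed rationals that normalize the priors [Borwein & Borwein 1987]. Likelihoods and the $T_{S,k}$ are handled through their logarithms.

**Regular points.** Fix $w$ and $(S,k)$, and let $D_i$ be the projection of the cell onto its first $i$ coordinates. Consider the following semialgebraic functions on $D_i$. For $i<s$, take $t_0$, $y_\pm$ and $y_+-y_-$ from the next kernel. For $i=s$, take the factors $f_j$ and the distances $y$ from all the kernels.

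Let $\Sigma_i$ be the union of the boundary of $D_i$ and the closure of the set where one of these functions is not $C^1$. It lies in a hypersurface of bounded degree, so its $2^{-b}$-neighborhood has volume $O(2^{-b})$ [Wongkew 1993]. Call a point of $D_i$ *$b$-regular* if its distance from $\Sigma_i$ is at least $2^{-b}$.

The $b$-regular points form a compact set. On it, the listed functions, their gradients, and the reciprocals of the positive factors and lengths are bounded by $2^{O(\ell+b)}$. Indeed, each maximum is a finite semialgebraic function of the rational point $(w,2^{-b})$.

**Irregular draws are rare.** We claim that, for some constants $C,c>0$ and every measurable $V\subset(0,1)^i$,
$$Q_{S,k}(\theta_{\le i}\in V)\le2^{C\ell}\,|V|^{c}. \tag{10}$$

Let $a_0$ be the minimum of 1 and the Beta hyperparameters. Likelihood factors are at most 1, so (9) shows that $yF=O(y^{a_0})$ as $y\to0$ with $z$ fixed. A flat band with $y_-=0$ must therefore have $\tilde A\ge a_0$. Hence every kernel with $y_-=0$ has $\mu\ge a_0/2$. A kernel with $y_->0$ is bounded by $y_-^{-2}/(y_+-y_-)$. Consequently, over a $b$-regular prefix, the next kernel has $L^{1+\gamma}$ norm $2^{O(\ell+b)}$ for a fixed $\gamma>0$.

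Now induct on $i$. The prefixes over which the fiber of $V$ is longer than $|V|^{1/2}$ have volume at most $|V|^{1/2}$. Apply the induction hypothesis to these prefixes and to the irregular ones, and apply Hölder's inequality over the rest. The probability is at most
$$2^{O(\ell)}\big(|V|^{c/2}+2^{-cb}\big)+2^{O(\ell+b)}|V|^{\gamma/(2+2\gamma)}.$$
Taking $b$ to be a small multiple of $\log(1/|V|)$ proves (10) with new constants. For $i=1$, Hölder's inequality alone suffices.

**Simulation.** Reveal the uniform variables of the trial to $B$ bits and run it in interval arithmetic. The infimum and supremum of a semialgebraic function over a box are semialgebraic in the corners, as is the condition that the box lies in its domain. Double $B$ whenever a box leaves a domain, an intermediate value exceeds $2^B$ in modulus, or a decision is ambiguous. Each pass costs $\tilde O(B)$ for $B\ge\ell$, and every certified decision agrees with the ideal trial.

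Suppose all prefixes of the ideal draw are $b$-regular. Each $\mu$ is zero or has modulus at least $2^{-O(\ell)}$, and each kernel normalizer is at least $y_+-y_-$. Every one of the boundedly many steps therefore amplifies errors by at most $2^{O(\ell+b)}$. With $B=O(\ell+b)$ bits, the selection probabilities and $\log\rho$ are known to within $2^{-b}$. A uniform variable falls within the resulting error of a decision threshold with probability $O(2^{-b})$.

By (10), the trial is thus undecided at precision $B$ with probability at most $2^{O(\ell)-c'B}$, for some $c'>0$. Summing over the doublings gives expected time $\tilde O(\ell)$. ∎

## 5. Discussion

### 5.1 The Two Gaps

Ju separates the amortization gap from the mismatch caused by using a warm temperature, and notes that assessing either requires the partition function. For the integrated posterior, Theorem 1 approximates the partition function and bounds the amortization gap. Its cost bound is the same at $\alpha=1/N$ as at any warmer temperature. Proposition 1 shows that cooling the fitted-likelihood policy would not have been enough.

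### 5.2 Limitations and Future Work

*Dependence on the grammar:* The grammar is finite, and we give no quantitative bound on $C$ in terms of circuit size. The construction enumerates structures and repeats cell decompositions, so it is not a practical algorithm for large circuits.

*Policy class:* The policies are explicit programs that use polynomial root extraction. We do not prove that a Transformer of fixed size represents them, or that policy-gradient training finds them.

*Continuous leaves:* Proposition 2 requires sufficient statistics of fixed dimension. This covers categorical leaves but not mixtures of Gaussian leaves.

## 6. Conclusion

For a finite circuit grammar, the optimal entropy-regularized policy can be approximated to any fixed accuracy by one program whose size does not depend on the dataset, its size, or the temperature. It can also be sampled exactly with a bounded expected number of real operations. At $\alpha=1/N$, this gives exact Bayesian structure inference for non-deterministic circuits, with all parameters integrated out.
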